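# Stability From Private Certificates: Sharp Worst-Case Margins for Heterogeneous Model Predictive Game Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive game (MPG) controller plans with its own conjecture of the other agents' objectives. Yıldırım, Collins and Ferguson showed that such controllers can destabilize a plant although every conjectured game passes the homogeneous stability certificate. They also gave a joint test that requires all conjectures. We determine how far their counterexample can be pushed, and exactly which margins in the individual certificates can replace their joint test. We consider stable linear plants and strongly monotone linear-quadratic games with compact convex input sets. All bounds are worst-case over plants and games.

If each of $n\ge2$ games is certified with decay rate $r$, the worst-case rate of the heterogeneous loop is exactly $r\sqrt{2n+2\sqrt{n(n-1)}}$. More generally, a certified rate below one and a gain margin define an angle $\theta_j$ for each agent. Stability is guaranteed if and only if these angles are acute and $\sum_j\sin^2\theta_j\le1$. If agents consult their neighbors and must follow unanimous advice, the sum becomes a weighted fractional domination number. When it is at most one, a fixed weighted average of the advice stabilizes the loop. When it exceeds one, every such rule fails for suitable games on a pure delay line. Finally, without consultation, correct objectives and misjudged constraint sets give a worst-case rate of exactly $r\sqrt n$.

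## I. INTRODUCTION

Receding horizon games model self-interested agents that replan as they act, such as firms in a competitive supply chain [3]. An agent with an MPG controller computes a finite-horizon Nash equilibrium (NE) and applies its own first action. Its model of the other agents is a conjecture, and different agents generally hold different conjectures.

Most stability results assume a shared model. Hall et al. [2] give a linear matrix inequality (LMI) for strongly monotone linear-quadratic (LQ) games. Other works use terminal costs [4], long horizons [5], or filters that override the equilibrium action [6]. The cost of disagreement between models has been studied for network games in [7].

The closest work is that of Yıldırım, Collins and Ferguson [1]. They construct two games that each pass the test of [2], yet together produce a growth rate of $1.278$. They then give a sufficient LMI that couples all conjectured games. This leaves open how unstable individually certified games can be. It also leaves a practical difficulty: whoever checks the joint LMI needs data from every agent's private conjecture.

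We study what can be guaranteed when each agent checks only its own game and reports the margin by which it passes. We make three contributions.

1. We give a sufficient condition on these margins, for any communication graph (Theorem 1). Without communication, it implies the LMI of [1].
2. We construct a counterexample whenever the condition fails (Theorem 2). It defeats every rule that follows unanimous advice. With one extra input per agent, the true game can also be certified with arbitrarily good margins.
3. We find the exact worst-case effect of misjudged constraint sets when objectives are correct and there is no communication (Theorem 3). Such misspecifications are listed as future work in [1].

Our use of angles is related to the singular angle [8] and to scaled relative graphs [9]. The small angle theorem of [8] adds angles around a feedback loop. Here the controllers are combined coordinate by coordinate, and the squared sines add. The Gram matrix argument in Lemma 1 is a standard device in performance estimation [10], and inserting a rate into a dissipation inequality is also standard [11].

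## II. MODEL SETUP

We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $\operatorname{sr}(A)$ for the spectral radius.

### A. Model Predictive Games

We use the model of [1]. Agents $i\in N=\{1,\dots,n\}$, with $n\ge2$, act on the plant

$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=(u_{1,t},\dots,u_{n,t})\in\mathbb R^m,\quad u_{i,t}\in\mathcal U_i .$$

The sets $\mathcal U_i$ are nonempty, compact and convex. In a game with horizon $K\ge2$, agent $i$ minimizes $\sum_{k=0}^{K-1}g_i(x_k,u_k)$, where

$$g_i(x,u)=x^\top Q_ix+q_i^\top x+u^\top R_iu,\qquad Q_i\succeq0,\quad R_i=R_i^\top .$$

A *plan* $v\in\mathbb R^{Km}$ lists all agents' inputs over the horizon. Its first joint action is $\Xi v$, and agent $i$'s part of that action is $\Xi_iv$.

At initial state $x$, the pseudo-gradient has the form $F_u(v)+F_xx$. We consider games for which $F_u$ is $\mu$-strongly monotone, with $\mu>0$. The NE plan $S(x)$ is then the unique solution of a variational inequality [12]. Set

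$$L=\frac{F_x}{2\mu},\qquad \Psi(x,v)=|v|^2+2\langle v,Lx\rangle .$$

Adding the variational inequalities at two states gives the cocoercivity inequality used in [1], [2]:

$$\Psi\big(x-x',\,S(x)-S(x')\big)\le0. \tag{1}$$

Agent $j$ conjectures a game $G^{(j)}$ with stage costs $g_i^{(j)}$ and associated objects $S^{(j)},L_j,\Psi_j$. Each agent knows its own cost, so the *true game* has costs $g_1^{(1)},\dots,g_n^{(n)}$.

### B. Private and Joint Certificates

**Definition 1** (Private certificate). Let $0<r\le1$ and $c\ge1$. A game is *$(r,c)$-certified* if some $P\succ0$ satisfies

$$|Ax+B\Xi v|_P^2-r^2|x|_P^2<|v|^2+2c\langle v,Lx\rangle\qquad\text{for all }(x,v)\ne0. \tag{2}$$

For $r=c=1$, this is the homogeneous certificate of [2] in the form used in [1], with the multiplier absorbed into $P$. The parameter $r$ is a decay rate, and $c$ is a gain margin on $F_x$. We use two elementary facts.

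- **(F1)** An $(r,c)$-certified game is $(r',c')$-certified whenever $r\le r'\le1$ and $1\le c'\le c$. Indeed, multiply $P$ by $c'/c$.
- **(F2)** If $\operatorname{sr}(A)<r$, it suffices to find $P\succeq0$ for which the right side of (2) exceeds the left by at least $\varepsilon|v|^2$, with $\varepsilon>0$. Indeed, add to $P$ a small multiple of some $P_0\succ0$ with $A^\top P_0A\prec r^2P_0$.

The *joint LMI at rate $\rho$* asks for $P\succ0$ and $\lambda_j>0$ such that

$$\Big|Ax+\sum_jB_j\Xi_jv^{(j)}\Big|_P^2-\rho^2|x|_P^2<\sum_j\lambda_j\Psi_j(x,v^{(j)}) \tag{3}$$

for all $(x,v^{(1)},\dots,v^{(n)})\ne0$, where $B=[B_1,\dots,B_n]$. For $\rho=1$, this is the condition of [1, Theorem 1], with rescaled multipliers.

### C. MPG Controllers with Consultation

Each agent $i$ has a set of *advisers* $N_i\subseteq N$, with $i\in N_i$. These sets form a directed graph. At time $t$, adviser $j$ tells agent $i$ the action $\Xi_iS^{(j)}(x_t)$ that it predicts for $i$.

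**Definition 2** (Unanimous rule). A rule for choosing the inputs is *unanimous* if, whenever all advisers of an agent predict the same action for it, the agent applies that action. Otherwise the rule is arbitrary. It may be nonlinear, have memory, and depend on the state and on all games.

An *averaging rule* applies a fixed convex combination of the advice. It is unanimous and respects the input constraints. *Without consultation*, meaning $N_i=\{i\}$, the only unanimous rule is the heterogeneous controller of [1].

A closed loop has a *mode of rate $\bar\rho$* if, for some $x^*\ne0$, it maps $\eta x^*$ to $\bar\rho\eta x^*$ for all sufficiently small $|\eta|$. This excludes a Lipschitz constant below $\bar\rho$ in any norm. If $\bar\rho>1$, the origin is an unstable equilibrium, so no equilibrium is globally asymptotically stable.

## III. STABILITY ANALYSIS

### A. Motivating Example

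Consider two agents acting on the modes

$$\xi_1^+=0.495\,\xi_1+0.075\,u_1+0.18\,u_2,\qquad \xi_2^+=0.495\,\xi_2+0.18\,u_1+0.075\,u_2 .$$

Appendix A adds four delay states and gives two $(1,1)$-certified games. Near the origin, $G^{(1)}$ predicts $u=(8,-4)\xi_1$ and $G^{(2)}$ predicts $u=(-4,8)\xi_2$.

If both agents use the same one of these games, the spectral radius at the origin is $0.495$. If each uses its own, then $u_i=8\xi_i$ and the spectral radius is $2.535$. This is about twice the growth rate in [1]. We show below that the supremum over all pairs of certified games, in all dimensions and for all horizons, is

$$\sqrt{4+2\sqrt2}\approx2.613 .$$

### B. Stability Conditions

**Assumption 1.** Each $g_i^{(j)}$ is strongly convex in $u_i$. Each $G^{(j)}$ is strongly monotone and $(r_j,c_j)$-certified, with its own matrix $P_j$.

Taking $v=0$ in (2) shows that the plant is then stable, so the assumptions of [1] hold.

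For $0<s<1$ and $c\ge1$, define an *angle* and a *load* by

$$\theta(s,c)=\max_{z\in\mathbb C,\ |z|=s}\arg\big((c-1)(1-s^2)+(1+z)^2\big),\qquad \sigma(s,c)=\sin^2\min\{\theta(s,c),\pi/2\}. \tag{4}$$

The expression inside the principal argument avoids $(-\infty,0]$. Hence $\theta$ is continuous, with values in $(0,\pi)$. For $c=1$ we have $\theta(s,1)=2\arcsin s$.

Given a target rate $\rho>\max_jr_j$, let $\sigma_j=\sigma(r_j/\rho,c_j)$ and

$$\Gamma(\rho)=\min\Big\{\sum_j\sigma_j\omega_j:\ \omega\ge0,\ \sum_{j\in N_i}\omega_j\ge1\text{ for all }i\Big\}. \tag{5}$$

Without consultation, $\Gamma=\sum_j\sigma_j$. With all loads replaced by one, (5) is the fractional domination number $\gamma$ of the graph [13]. We have $\gamma\ge1$, with equality exactly when some agent advises everyone.

**Theorem 1.** *Let $\rho>\max_jr_j$ and $\Gamma(\rho)\le1$. There is an averaging rule, depending only on the graph and the pairs $(r_j/\rho,c_j)$, such that the following hold for every system satisfying Assumption 1.*

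1. *The closed-loop map has Lipschitz constant less than $\rho$ in a norm $|\cdot|_P$, where $P$ is a nonnegative combination of the $P_j$.*
2. *If $\rho\le1$, the closed loop has a globally exponentially stable equilibrium.*
3. *Without consultation, the joint LMI (3) is feasible at rate $\rho$.*

The proof is in Appendix C. Informally, a private certificate confines agent $j$'s forecast error to a cone of half-angle $\theta(r_j/\rho,c_j)$ around the realized input signal. This error vanishes on the coordinates where $j$'s forecast is followed. Those coordinates can therefore carry at most a fraction $\sigma_j$ of the input energy. A growing signal cannot exist if these fractions fail to cover the whole.

The next theorem shows that the condition cannot be weakened, for any graph or any choice of margins.

**Theorem 2.** *Let $\rho>\max_jr_j$ and $\Gamma(\rho)>1$. For every $K\ge2$, there is a system satisfying Assumption 1 that has a mode of rate $\bar\rho>\rho$ under every unanimous rule. Its plant is a pure delay line, its input sets are $[-1,1]$, and its costs have no linear terms.*

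*If each agent is given one additional scalar input, the true game can also be made strongly monotone and $(r_0,c_0)$-certified, for any prescribed $r_0\in(0,1]$ and $c_0\ge1$.*

The proof is in Appendix D. Along the mode, each agent receives identical advice from all of its advisers. In the second construction, the loop is stable if everyone uses the true game or any single conjectured game.

**Corollary 1.** *Consider the class of all systems satisfying Assumption 1 with given margins.*

*(a) Suppose there is no consultation and all $r_j<1$. The following are equivalent:*

- *$\sum_j\sigma(r_j,c_j)\le1$;*
- *every system in the class passes the LMI of [1];*
- *every system in the class has a globally asymptotically stable equilibrium.*

*For two agents with $c_1=c_2=1$, the condition reads*
$$\arcsin r_1+\arcsin r_2\le\pi/4 .$$

*(b) Suppose $r_j=r$ and $c_j=1$ for all $j$, and $\gamma>1$. The best worst-case rate over unanimous rules is*
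$$\rho^\star=r\sqrt{2\gamma+2\sqrt{\gamma(\gamma-1)}} .$$
*That is, Theorem 1 applies at $\rho^\star$, and Theorem 2 applies at every $\rho\in(r,\rho^\star)$. Without consultation, $\gamma=n$.*

*(c) Suppose $r_j=1$ for all $j$, with arbitrary finite gain margins. Some unanimous rule guarantees a globally asymptotically stable equilibrium if and only if one agent advises everyone.*

By (a), no refinement of the LMI of [1] can cover a larger set of margins. By (b), the worst-case rate exceeds $r\sqrt2$ unless a single agent advises everyone. Without consultation it is asymptotic to $2r\sqrt n$.

The condition also applies to slow plants. Appendix B shows that $\sigma(r,c)\le\big(2r/(c(1-r))\big)^2$, so the gain margin $c\ge2r\sqrt n/(1-r)$ suffices without consultation.

These thresholds are exact for classes of systems. A particular system beyond the threshold may still be stable, and our counterexamples may need long delay lines and ill-conditioned weights. Some restriction on the rule is also needed, since a constant input stabilizes any stable plant. Filters that override unanimous predictions, as in [6], are outside Theorem 2.

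### C. Misspecified Constraint Sets

Now suppose that all objectives are known correctly. Agent $j$ plans with nonempty compact convex input sets $\mathcal U_i^{(j)}$, where $\mathcal U_j^{(j)}=\mathcal U_j$. There is no consultation.

**Theorem 3.** *If the common game is strongly monotone and $(r,1)$-certified with matrix $P$, then (3) holds at rate $r\sqrt n$, and the closed-loop map has Lipschitz constant less than $r\sqrt n$ in $|\cdot|_P$. Conversely, for every $K\ge2$ and $\bar\rho\in(r,r\sqrt n)$, some such system with scalar inputs has a mode of rate $\bar\rho$.*

The proof is in Appendix E. It is noted in [1] that the joint LMI does not reduce to the homogeneous certificate when all games coincide. Theorem 3 measures this gap. Since (3) does not involve the input sets, it must reject the game in any unstable example from Theorem 3, even when nothing is misspecified. Thus the LMI of [1] accepts every correctly specified $(r,1)$-certified game if and only if $r\le1/\sqrt n$.

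## IV. CONCLUSION

For strongly monotone LQ games on stable plants, we identified exactly which private decay rates and gain margins guarantee stability of heterogeneous MPG controllers under unanimous rules. The criterion is a linear program on the communication graph. Weighted averaging attains it, and games on delay lines show that it is necessary in the worst case. The corresponding thresholds for a fixed plant, and for misspecified dynamics, remain open.

## APPENDIX

### A. Settings of Motivating Example

Add states $\zeta,y\in\mathbb R^2$ with $\zeta^+=\xi$ and $y^+=u$. Let $K=2$ and $\mathcal U_i=[-1,1]$. The game $G^{(1)}$ has costs

$$g_1^{(1)}=(0.1y_1-60.6\zeta_1)^2+u_1^2+1.01u_1u_2,\qquad g_2^{(1)}=(0.1y_2+80.8\zeta_1)^2+u_2^2-1.01u_1u_2 .$$

Exchanging the indices $1$ and $2$ gives $G^{(2)}$.

The first-stage pseudo-gradient of $G^{(1)}$ is

$$2.02\,\big(u_1+\tfrac12u_2-6\xi_1,\ \ u_2-\tfrac12u_1+8\xi_1\big),$$

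which vanishes at $u=(8,-4)\xi_1$. The second stage is decoupled and independent of the state, and $\mu=2$. Thus $Lx=\Xi^\top a$ with $a=(-3.03,4.04)\xi_1$.

Let $b=(0.075,0.18)$, so $|b|=0.195$. For any input, $\xi_1^+=\langle b,u+a\rangle-0.00495\,\xi_1$. Since $|a|=5.05|\xi_1|$, we get $|a^+|\le0.985|u+a|+0.005|a|$. By convexity,

$$|a^+|^2\le0.985|u+a|^2+0.005|a|^2 .$$

Hence $V=1.01|a|^2$ satisfies

$$V^+-V\le0.996|u+a|^2-1.004|a|^2\le|u|^2+2\langle u,a\rangle-0.002|u|^2 .$$

By (F2), $G^{(1)}$ is $(1,1)$-certified. The same holds for $G^{(2)}$ by symmetry.

### B. A Geometric Lemma

Fix $s\in(0,1)$ and $c\ge1$, and write $\theta=\theta(s,c)$. For vectors $u,v,a$ in a Euclidean space, set

$$\ell_1=|u+a|^2-s^{-2}|a|^2,\qquad \ell_2=|a|^2-|cv+a|^2 .$$

Call $(u,v,a)$ *admissible* if $\ell_1,\ell_2\ge0$.

**Lemma 1.**

*(i) If $(u,v,a)$ is admissible and $u\ne0$, then $v\ne u$ and $\angle(u,u-v)\le\theta$.*

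*(ii) Let $u,e\ne0$ and $\angle(u,e)\le\theta$. There are an admissible triple $(u,v,a)$ and a skew-symmetric matrix $T$ such that $u-v$ is a positive multiple of $e$ and $(I+T)v=-2a/c$.*

*(iii) If $\theta<\pi/2$, there are $\tau,\alpha,\beta>0$, depending only on $(s,c)$, such that all $u,v,a$ satisfy*

$$\alpha\ell_1+\beta\ell_2\le\sin^2\theta\,|u|^2-|u-\tau(u-v)|^2. \tag{6}$$

*Proof.* (i) Normalize $|u|=1$. The inequality $\ell_1\ge0$ says that $a$ lies in the ball with center $s^2u/(1-s^2)$ and radius $s/(1-s^2)$. This ball contains $0$. The inequality $\ell_2\ge0$ says that $c|v|^2\le-2\langle v,a\rangle$.

The case $v=0$ is trivial. Otherwise let $\phi=\angle(u,-v)$. Maximizing $-2\langle v,a\rangle$ over the ball shows that a suitable $a$ exists exactly when

$$|v|\le R(\phi):=\frac{2s(1+s\cos\phi)}{c(1-s^2)} .$$

Since $R(\pi)<1$, we have $v\ne u$. Use complex coordinates in which $u=1$ and $u-v=1+|v|e^{\mathrm i\phi}$. The argument of this number is nondecreasing in $|v|$ on $[0,R(\phi)]$, and

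$$c(1-s^2)\big(1+R(\phi)e^{\mathrm i\phi}\big)=(c-1)(1-s^2)+(1+se^{\mathrm i\phi})^2 .$$

So the largest possible angle is exactly $\theta$. The bound $R\le2s/(c(1-s))$ also gives the estimate on $\sigma$ stated in Section III-B.

(ii) If the angle is zero, take $v=a=0$ and $T=0$. Otherwise work in the plane of $u$ and $e$, with $e$ in the upper half-plane. Choose a maximizing $\phi$, and decrease $|v|$ from $R(\phi)$ until $u-v$ points along $e$. Then $v\ne0$.

Choose an admissible $a$, and scale it toward zero until $\ell_2=0$. It stays in the ball. Now $w=-2a/c-v$ is orthogonal to $v$, so $T=(wv^\top-vw^\top)/|v|^2$ satisfies $Tv=w$, as required.

(iii) Write $e=u-v$. The quantities $\ell_1,\ell_2,|u|^2,|e|^2$ and $\langle u,e\rangle$ are linear in the Gram matrix $X$ of $(u,v,a)$. Every positive semidefinite $3\times3$ matrix is such a Gram matrix. Thus admissible triples correspond to a convex cone $\mathcal K$.

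By (i), the function $f(X)=\langle u,e\rangle-\cos\theta\,|u||e|$ is nonnegative on $\mathcal K$. It vanishes at some $X_0\in\mathcal K$ whose vectors $u_0,e_0$ are nonzero. Let $\kappa=|e_0|/|u_0|$. For $X\in\mathcal K$, the derivative of $f(X_0+tX)$ at $t=0$ is nonnegative:

$$\langle u,e\rangle-\tfrac12\cos\theta\,\big(\kappa|u|^2+|e|^2/\kappa\big)\ge0 .$$

Set $\tau=\cos\theta/\kappa$ and multiply by $2\tau$. This shows that the right side of (6), denoted $\ell_0$, is nonnegative on $\mathcal K$.

Both $\ell_1$ and $\ell_2$ are positive when $u\ne0$, $a=\varepsilon u$ and $v=-a/c$, for small $\varepsilon>0$. Lagrange duality under Slater's condition therefore gives $\alpha,\beta\ge0$ with $\ell_0\ge\alpha\ell_1+\beta\ell_2$ for all $X\succeq0$.

Finally, take $u=0$ and $v\ne0$, so that $\ell_0<0$. The choice $a=0$ forces $\beta>0$, and the choice $a=-cv/2$ forces $\alpha>0$. ∎

For $c=1$, explicit constants are $\tau=1-2s^2$, $\beta=2(1-s^2)\tau$ and $\alpha=2s^2\beta$. The slack in (6) is then $\tau|2(1-s^2)(u+a)-2u+v|^2$.

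### C. Proof of Theorem 1

We choose the rule, derive one inequality per agent, and add these inequalities.

*1) Choice of the rule:* Let $\omega$ be optimal in (5), and let $\Omega=\sum_{j:\sigma_j=1}\omega_j\le1$.

If $\Omega=1$, all other weights vanish, because all loads are positive. Any $j$ with $\omega_j>0$ then belongs to every $N_i$. Let everyone follow this agent. By (F1), (1) and (2), the closed loop is $r_j$-Lipschitz in $|\cdot|_{P_j}$. This case cannot occur without consultation, so the theorem follows.

If $\Omega<1$, set the weights with $\sigma_j=1$ to zero and divide the others by $1-\Omega$. The new $\omega$ is feasible, and $\sum_j\sigma_j\omega_j\le1$. From now on, sums run over the $j$ with $\omega_j>0$. For these agents, Lemma 1(iii) with $s_j=r_j/\rho$ supplies $\tau_j,\alpha_j,\beta_j$. Given plans $v^{(j)}$, the rule is

$$u_i=\frac{\sum_{j\in N_i}\omega_j\tau_j\,\Xi_iv^{(j)}}{\sum_{j\in N_i}\omega_j\tau_j}. \tag{7}$$

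*2) Dissipation inequality for each agent:* Take arbitrary $x$ and $v^{(j)}$, and define $u$ by (7). Set $\hat u=\Xi^\top u$ and $a^{(j)}=c_jL_jx$. The right side of (2) equals $|v+a^{(j)}|^2-|a^{(j)}|^2$. Choosing $v=-a^{(j)}$ gives

$$|a^{(j)}|^2\le r_j^2|x|_{P_j}^2. \tag{8}$$

Choosing $v=\hat u$, and using (8) and $\rho>r_j$, gives

$$|Ax+Bu|_{P_j}^2-\rho^2|x|_{P_j}^2\le|\hat u+a^{(j)}|^2-s_j^{-2}|a^{(j)}|^2-\varepsilon_j(|x|^2+|u|^2),$$

where $\varepsilon_j>0$ comes from the strictness of (2).

For the triple $(\hat u,v^{(j)},a^{(j)})$, we have $\ell_2=-c_j^2\Psi_j(x,v^{(j)})$. Put $y^{(j)}=\hat u-\tau_j(\hat u-v^{(j)})$. Then (6) yields

$$\alpha_j\big(|Ax+Bu|_{P_j}^2-\rho^2|x|_{P_j}^2\big)\le\beta_jc_j^2\Psi_j(x,v^{(j)})+\sigma_j|u|^2-|y^{(j)}|^2-\alpha_j\varepsilon_j(|x|^2+|u|^2). \tag{9}$$

*3) Interconnection:* By (7), $\sum_{j\in N_i}\omega_j\Xi_iy^{(j)}=\big(\sum_{j\in N_i}\omega_j\big)u_i$. Convexity and the constraint in (5) imply

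$$\sum_{j\in N_i}\omega_j|\Xi_iy^{(j)}|^2\ge|u_i|^2 .$$

Summing over $i$ gives $\sum_j\omega_j|y^{(j)}|^2\ge|u|^2\ge\sum_j\omega_j\sigma_j|u|^2$.

Multiply (9) by $\omega_j$ and sum. With $P=\sum_j\omega_j\alpha_jP_j$ and $\lambda_j=\omega_j\beta_jc_j^2$, we obtain, for some $\varepsilon>0$,

$$|Ax+Bu|_P^2-\rho^2|x|_P^2\le\sum_j\lambda_j\Psi_j(x,v^{(j)})-\varepsilon(|x|^2+|u|^2). \tag{10}$$

*4) Stability:* The rule is linear, so (10) applies to the difference of two states and the differences of their NE plans. By (1), every $\Psi_j$ is then nonpositive. This proves claim 1, and the contraction principle gives claim 2.

Without consultation, all $\omega_j$ equal one. Then (10) gives (3) when $(x,u)\ne0$. When $(x,u)=0$, inequality (3) reads $0<\sum_j\lambda_j|v^{(j)}|^2$, which also holds. ∎

### D. Proof of Theorem 2

We realize prescribed predictions by certified games, choose the predictions from the dual of (5), and then adjust the true game.

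*1) Certified games on a delay line:* For an integer $h\ge1$, consider the plant with inputs in $\mathbb R^n$ and state

$$x_t=(x_t^1,\dots,x_t^{h+K-1})=(u_{t-1},\dots,u_{t-h-K+1}).$$

Given $u^*\in\mathbb R^n$ and $\bar\rho>0$, let $x^*=(\bar\rho^{-l}u^*)_{l=1}^{h+K-1}$. Then

$$Ax^*+Bu^*=\bar\rho x^*. \tag{11}$$

**Lemma 2.** *Let $0<r\le1$, $c\ge1$ and $\bar\rho>r$. Let $a\in\mathbb R^n$ satisfy $\bar\rho|a|<r|u^*+a|$, and let $T$ be skew-symmetric. For all large $h$, there is an $(r,c)$-certified game on this plant, with $q_i=0$, $\mu=2$, and each $g_i$ strongly convex in $u_i$, that has the following property. At state $\eta x^*$ and plan $(v_0,\dots,v_{K-1})$, the stage-0 block of the pseudo-gradient is a positive multiple of*

$$(I+T)v_0+2\eta a/c, \tag{12}$$

*and the block of each stage $k\ge1$ is a linear function of $v_k$ alone.*

*Proof.* Let $b=\bar\rho(u^*+a)/|u^*+a|^2$ and $\nu=\langle b,a\rangle$. Then $|\nu|\le|b||a|<r$ and $\langle b,u^*\rangle=\bar\rho-\nu$. Define

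$$\xi(x)=\sum_{l=1}^h\nu^{l-1}\langle b,x^l\rangle,\qquad \zeta(x)=\sum_{l=1}^h\nu^{l-1}\langle b,x^{K-1+l}\rangle .$$

A geometric sum gives $\xi(x^*)=1-(\nu/\bar\rho)^h$. Put $\varepsilon=1/h$ and $\kappa=(1+\varepsilon^2)/\xi(x^*)$, so that $\kappa\to1$ as $h\to\infty$. The stage costs are

$$g_i=\Big(\varepsilon x_i^{K-1}+\frac{2\kappa a_i}{c\varepsilon}\zeta(x)\Big)^2+u_i^2+2(1+\varepsilon^2)\,u_i(Tu)_i .$$

Before stage $K-1$, the first term does not depend on the plan. At stage $K-1$, the predicted block $x^{K-1}$ equals $v_0$, and $\zeta$ equals $\xi$ of the initial state. Hence the pseudo-gradient blocks are

$$2(1+\varepsilon^2)(I+T)v_0+4\kappa\,\xi(x)\,a/c,\qquad 2\big(I+(1+\varepsilon^2)T\big)v_k\quad(k\ge1).$$

This gives (12), $\mu=2$, and $cLx=\kappa\,\xi(x)\,\Xi^\top a$.

It remains to verify (2). Fix $p$ with $|a|^2/r^2<p<1/|b|^2$. There is $\delta>0$, independent of $h$, such that for all $u\in\mathbb R^n$ and $\xi\in\mathbb R$,

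$$\begin{aligned}&p\langle b,u+a\xi\rangle^2-r^2p\xi^2-|u|^2-2\xi\langle u,a\rangle\\&\qquad\le-(1-p|b|^2)|u+a\xi|^2-(pr^2-|a|^2)\xi^2\le-2\delta(|u|^2+\xi^2).\end{aligned}$$

Fix $\tilde r\in(|\nu|,r)$ and let $W(x)=\sum_{l=1}^{h+K-1}\tilde r^{\,2l-2}|x^l|^2$. For $x^+=Ax+Bu$,

$$W(x^+)\le|u|^2+\tilde r^2W(x),\qquad \xi(x^+)=\langle b,u+a\xi(x)\rangle-\nu^h\langle b,x^h\rangle .$$

The last term has absolute value at most $|b|\,\tilde r\,(|\nu|/\tilde r)^h\sqrt{W(x)}$. Therefore the positive definite form $V=p\xi^2+\delta W$ satisfies

$$\begin{aligned}&V(x^+)-r^2V(x)-|u|^2-2\kappa\xi\langle u,a\rangle\\&\qquad\le-\delta|u|^2-2\delta\xi^2-\delta(r^2-\tilde r^2)W+o(1)\big(|u|^2+\xi^2+W\big),\end{aligned}$$

where $o(1)\to0$ as $h\to\infty$, uniformly in $(x,u)$. For large $h$, the right side is negative definite in $(x,u)$. Taking $u=\Xi v$ proves (2), since later stages only add $\sum_{k\ge1}|v_k|^2$ to its right side. ∎

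*2) Choice of the predictions:* The function $\Gamma$ is continuous, so we can choose $\rho<\bar\rho<\rho'$ with $\Gamma(\rho')>1$. Evaluate the angles and loads at $s_j=r_j/\rho'$.

Let $D_j=\{i:j\in N_i\}$ be the set of agents advised by $j$. Linear programming duality gives $\pi\in\mathbb R^n_{\ge0}$ with

$$\sum_i\pi_i=\Gamma(\rho'),\qquad \sum_{i\in D_j}\pi_i\le\sigma_j\quad\text{for all }j .$$

Define the unit vector $u^*$ by $u_i^*=\sqrt{\pi_i/\Gamma(\rho')}$. Let $e^{(j)}$ be $u^*$ with its coordinates in $D_j$ set to zero. Then $|u^*-e^{(j)}|^2<\sigma_j\le1$. Hence $e^{(j)}\ne0$, and

$$\angle(u^*,e^{(j)})=\arcsin|u^*-e^{(j)}|\le\theta(s_j,c_j).$$

Lemma 1(ii) gives an admissible triple $(u^*,v^{(j)},a^{(j)})$ and a skew-symmetric $T^{(j)}$ such that

$$(I+T^{(j)})v^{(j)}=-2a^{(j)}/c_j,\qquad v_i^{(j)}=u_i^*\quad\text{for }i\in D_j. \tag{13}$$

*3) The mode:* Admissibility gives $|a^{(j)}|\le s_j|u^*+a^{(j)}|$. Since $u^*\ne0$, this forces $u^*+a^{(j)}\ne0$. Thus $\bar\rho|a^{(j)}|<r_j|u^*+a^{(j)}|$. Apply Lemma 2 for each $j$, with a common large $h$, to obtain the games $G^{(j)}$.

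At state $\eta x^*$, the plan $(\eta v^{(j)},0,\dots,0)$ is a zero of the pseudo-gradient of $G^{(j)}$. For small $|\eta|$ it is feasible, so it is the NE. By (13), every adviser of agent $i$ predicts $\eta u_i^*$. Every unanimous rule therefore applies $\eta u^*$, and (11) gives a mode of rate $\bar\rho$.

*4) Certifying the true game:* Give agent $i$ a second input $w_i\in[-1,1]$ that does not enter the plant. Since $e^{(j)}\ne0$, we can choose an agent $k(j)\notin D_j$. In particular, $k(j)\ne j$. For large $M$, add to every stage cost of $G^{(j)}$ the term

$$\Phi_j=M\big(u_j-Mw_{k(j)}\big)^2+nM^3w_j^2+|w|^2-\frac{M}{1+M^3}\,u_j^2 .$$

The stage costs remain strongly convex in each agent's own inputs. The modified game is strongly monotone with constant $2-2M/(1+M^3)$, and $F_x$ only gains zero rows. Since (2) is strict, the game remains $(r_j,c_j)$-certified for large $M$.

At each stage, stationarity in $w$ gives $w_{k(j)}=M^2u_j/(1+M^3)$, and $w_i=0$ for all other $i$. At this point $\partial\Phi_j/\partial u_j=0$. So for small $|\eta|$, the $u$-part of the NE is unchanged. Each $i\in D_j$ is advised to play $(\eta u_i^*,0)$, and the mode persists.

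In the true game, agent $j$'s cost contains $\Phi_j$. At each stage, the added terms contribute to the quadratic form of the pseudo-gradient at least

$$2\sum_j\Big((M-1)u_j^2-M^2u_jw_{k(j)}+nM^3w_j^2\Big)\ge(M-2)|u|^2+nM^3|w|^2 .$$

Here we used $2M^2|u_jw_k|\le Mu_j^2+M^3w_k^2$. The rest of the pseudo-gradient, including $F_x$, is independent of $M$. Thus the true game has $\mu\to\infty$ and $L\to0$ as $M\to\infty$.

Since $A$ is nilpotent, (F2) with $P=0$ shows that (2) is feasible at $(r_0,c_0)$ for $L=0$. By strictness, it remains feasible for all large $M$. ∎

### E. Proofs of Corollary 1 and Theorem 3

*1) Corollary 1:* For (a), use $\rho=1$. Theorem 1 shows that the first condition implies the second. The second implies the third by (1) and the contraction principle. Theorem 2 shows that the third implies the first. For two agents, $\sigma_1+\sigma_2\le1$ is equivalent to $\theta_1+\theta_2\le\pi/2$, and $\theta_j=2\arcsin r_j$.

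For (b), we have $\Gamma(\rho)=\gamma\,\sigma(r/\rho,1)$. Since $\gamma>1$, this is at most one exactly when $2\arcsin(r/\rho)\le\arcsin\gamma^{-1/2}$. By the half-angle formula, this is equivalent to $\rho\ge\rho^\star$.

For (c), if one agent advises everyone, following it gives a contraction by (F1), (1) and (2). Otherwise $\gamma>1$. Taking $z=se^{2\pi\mathrm i/3}$ in (4) shows that $\sigma(s,c_j)=1$ for all $j$ when $s<1$ is close enough to one. Apply Theorem 2 with margins $(s,c_j)$ and $\rho=1$. By (F1), the resulting games are also $(1,c_j)$-certified. ∎

*2) Upper bound in Theorem 3:* All agents have the same $L$, and (1) holds for any conjectured input sets. Given $x$ and plans $v^{(j)}$, let $a=Lx$. Form a plan $v$ by taking agent $j$'s inputs from $v^{(j)}$, for each $j$. By (8),

$$|v+a|^2-|a|^2\le\sum_j|v^{(j)}+a|^2-|a|^2\le\sum_j\Psi(x,v^{(j)})+(n-1)r^2|x|_P^2 .$$

Substituting into (2) gives (3) at rate $r\sqrt n$, with $\lambda_j=1$, whenever $(x,v)\ne0$. The case $(x,v)=0$ is immediate. The Lipschitz bound follows from (1).

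*3) Lower bound in Theorem 3:* Let $e_1$ be the first coordinate vector and $\mathbf 1$ the all-ones vector. Apply Lemma 2 with $c=1$ and

$$u^*=\mathbf 1+e_1,\qquad a=-e_1,\qquad T=e_1\mathbf 1^\top-\mathbf 1e_1^\top .$$

Its hypothesis holds because $r<\bar\rho<r\sqrt n$. Let the true input sets be $[-1,1]$. Agent $j$ knows the sets of agents $1$ and $j$, and conjectures $\mathcal U_i^{(j)}=\{0\}$ for all other agents.

Consider the state $\eta x^*$ with $|\eta|$ small. By (12), agent $1$ plays $2\eta$. Each agent $j\ne1$ solves $u_1+u_j=2\eta$ and $u_j-u_1=0$, and so plays $\eta$. The realized input is $\eta u^*$, and (11) gives a mode of rate $\bar\rho$. ∎

## REFERENCES

[1] A. Yıldırım, B. Collins, and B. L. Ferguson, "Stability despite misalignment: Model predictive game controllers with objective misspecifications," arXiv:2604.08303, 2026.

[2] S. Hall, G. Belgioioso, F. Dörfler, and D. Liao-McPherson, "Stability certificates for receding-horizon games," *IEEE Trans. Autom. Control*, vol. 71, no. 5, pp. 3511–3518, 2026.

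[3] S. Hall, L. Guerrini, F. Dörfler, and D. Liao-McPherson, "Receding horizon games for modeling competitive supply chains," *IFAC-PapersOnLine*, vol. 58, no. 18, pp. 8–14, 2024.

[4] E. Benenati and S. Grammatico, "Linear-quadratic dynamic games as receding-horizon variational inequalities," *IEEE Trans. Autom. Control*, vol. 71, no. 4, pp. 2404–2417, 2026.

[5] G. Salizzoni, S. Hall, B. Nortmann, and M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437, 2026.

[6] T. Tatarenko and A. Bemporad, "Stability filters for receding-horizon games," arXiv:2611.02953, 2026.

[7] B. L. Ferguson, C. Maheshwari, M. Wu, and S. Sastry, "Game-to-real gap: Quantifying the effect of model misspecification in network games," arXiv:2601.16367, 2026.

[8] C. Chen et al., "The singular angle of nonlinear systems," arXiv:2109.01629, 2021.

[9] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

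[10] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, "Operator splitting performance estimation: Tight contraction factors and optimal parameter selection," *SIAM J. Optim.*, vol. 30, no. 3, 2020.

[11] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

[12] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[13] E. R. Scheinerman and D. H. Ullman, *Fractional Graph Theory*. Wiley, 1997.
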